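\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\sN}{{}^{*}\mathbb{N}}
\newcommand{\I}{\Rightarrow}
\newcommand{\drp}{\operatorname{drop}}
\newcommand{\rng}{\operatorname{range}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\op}{\mathit{op}}
\newcommand{\Cl}{\mathrm{Cl}}
\newcommand{\Rel}{\mathrm{Rel}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\B}{\mathcal{B}}

\begin{document}

\title{Closures and containment of monoidal functional dependencies
  up to a constant factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  \noindent
  Monoidal functional dependencies are if-then rules in which the
  multiplicities of attributes matter. Their entailment is coverability in
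  Petri nets. We describe how the consequences of a finite theory depend on
  any number of independent positive multiplicities in the antecedent, up to
  multiplying these by a constant. The consequences are given by finitely many
  computable closures. Their entries are numbers, $\infty$, or terms built from
  sums, products, minima, binomial coefficients, and iterates of the functions
  of the Ackermann hierarchy. Every term occurs. Up to rescaling of positive
  arguments, this characterizes the unbounded functions of several variables
  that Petri nets weakly compute. We then prove that it is decidable whether
  the consequences of one finite theory on given attributes become consequences
  of another after such a rescaling. Without the rescaling, this problem is
  undecidable by a theorem of Rabin and Hack.
\end{abstract}

\section{Introduction}\label{sec:intro}
Vychodil~\cite{Vy} introduced monoidal functional dependencies (MFDs) as
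constraints for databases whose values are compared by degrees of similarity.
A dependency such as
\begin{align*}
  (\mathtt{LOCATION} \mathbin{\&} \mathtt{AREA} \mathbin{\&} \mathtt{AREA})
  \I \mathtt{PRICE}
\end{align*}
requires, for any two tuples, that the aggregated similarity on the left be at
most the similarity on the right. Aggregation need not be idempotent, so the
multiplicity of an attribute sets the tolerance of the constraint. Vychodil
axiomatized entailment and proved it decidable. He also observed that the main
tool of the classical theory is lost: an antecedent need not have a closure,
that is, a greatest consequent. He gave a closure-like algorithm for
non-contracting theories and asked for algorithms that handle the others.

The difficulty lies in the way multiplicities propagate. For instance, for
\begin{align}
  \Gamma = \{a p_1 \I b,\ \ b p_2 \I b r q,\ \ b \I a,\ \ a r \I a p_2\}
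  \label{eq:mult}
\end{align}
the dependency $a\,p_1^{x_1}p_2^{x_2} \I q^y$ follows from $\Gamma$ if and only
if $y \leq x_1x_2$. Two questions arise. Which relationships between
multiplicities can a finite theory impose? And can we tell whether one theory
imposes, on the attributes visible to a user, everything that another one does?

Finite theories are Petri nets, and in that setting both questions are old.
The first asks which functions are \emph{weakly computable}. These functions
have been used in hardness proofs since the 1970s, but Leroux, Praveen,
Schnoebelen, and Sutre~\cite{LPSS} point out that little is known about which
functions they are. The second question is undecidable. This is the core of
Rabin's theorem on containment of reachability sets, as presented by
Hack~\cite{Hack}.

We answer both questions up to a constant factor in the varying multiplicities
of the antecedent. This tolerance has a simple meaning for MFDs. In the example
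of~\cite{Vy}, similarity decays exponentially with distance and degrees are
aggregated by multiplication. There, multiplying a multiplicity by a constant
amounts to changing the unit in which the corresponding distance is measured.

Fix a finite theory, and consider antecedents $A\,p_1^{x_1}\cdots p_s^{x_s}$
with $A$ fixed and $x_1,\ldots,x_s$ positive. A \emph{term} is built from
$x_1,\ldots,x_s$ by
\begin{align*}
  a+b, \qquad a\cdot b, \qquad \min(a,b), \qquad \binom{a+b}{a}, \qquad
  F_k^{\,b}(a) \quad (k \geq 2),
\end{align*}
where $F_2(a) = 2^a$, $F_3$ is the tower function, and so on, and the exponent
$b$ denotes iteration. We prove the following.
\begin{enumerate}
\item
  One can compute finitely many closures, whose entries are numbers, $\infty$,
  or terms, with two properties. Every consequent at $x$ lies below one of the
  closures at $x$. Everything below a closure at $x$ is a consequent at $Cx$,
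  for a constant $C$ (Theorem~\ref{th:closure}).
\item
  Up to rescaling of positive arguments, the unbounded weakly computable
  functions of any number of variables are exactly the terms
  (Theorem~\ref{th:weak}).
\item
  It is decidable whether there is a constant $C$ such that each consequent of
  one theory at $x$, on given attributes, is a consequent of another theory at
  $Cx$ (Theorem~\ref{th:decide}).
\end{enumerate}
The multiplicities vary independently, and this is essential. Containment can
hold along every curve $x_i = n^{a_i}$ and still fail (Example~\ref{ex:curve}).
The results concern coverability and not exact reachability. We give no
complexity bound for the decision procedure, and we do not compute $C$.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:terms} introduces
views and terms and shows that every term occurs. Section~\ref{sec:est}
contains the main argument, and Section~\ref{sec:closure} derives the closures
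from it. Section~\ref{sec:comput} gives the decision procedure. Earlier work is
discussed in Section~\ref{sec:related}, and Section~\ref{sec:concl} lists open
problems.

\section{Preliminaries}\label{sec:prelim}
Vectors are compared coordinatewise and logarithms have base $2$. An exponent
on a map of one variable denotes iteration.

\paragraph{Dependencies.}
Finite multisets of attributes are written multiplicatively, and $\top$ is the
empty one. An \emph{MFD} is an expression $A \I B$ with multisets $A,B$, and
a \emph{theory} is a set of MFDs. We write $\Gamma \vdash A \I B$ for
provability in the calculus of~\cite{Vy}, which is complete for integral
commutative partially ordered monoids. A rule $A' \I B'$ of $\Gamma$
\emph{rewrites} $A'D$ to $B'D$, for any multiset $D$. We need two
facts~\cite[Theorems~7 and~8]{Vy}. First, $\Gamma \vdash A \I B$ holds if and
only if $A$ rewrites in finitely many steps to a multiset containing $B$.
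Second, this is decidable for finite $\Gamma$. Thus attributes are the places
of a Petri net, rules are its transitions, and provability is coverability.

\paragraph{Graphs with counters.}
A \emph{graph} $G$ is a finite directed multigraph with states $Q$, edges $E$,
and finitely many \emph{counters}. Each edge $e$ has an integer \emph{effect}
$\delta_c(e)$ on each counter $c$. Effects extend additively to paths and
linearly to vectors indexed by $E$. For a path $\rho$, the vector
$\#\rho = (\#_e\rho)_{e \in E}$ counts the occurrences of edges, and
\begin{align*}
  \drp_c(\rho) &= \max\{-\delta_c(\sigma) : \sigma \text{ is a prefix of } \rho\},\\
  \rng_c(\rho) &= \max\{|\delta_c(\sigma)| : \sigma \text{ is a factor of } \rho\}.
\end{align*}
The path can be executed from counter values $x$ without going below zero if
and only if $\drp(\rho) \leq x$. A \emph{circulation} is a vector in
$\mathbb{Z}^E$ whose inflow equals its outflow at each state.

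\paragraph{Orders of magnitude.}
To compare many quantities at once, we work in an ultrapower by
a non-principal ultrafilter on $\N$, see~\cite{Gold}. Graphs, terms, and linear
maps are always standard, but numbers and paths in the proofs may be
nonstandard. We write $a = O(b)$ if $|a| \leq Cb$ for a standard $C$.
A \emph{cut} is an initial segment of $\sN$ that contains $1$ and is closed
under addition. Cuts are totally ordered by inclusion.

We use only transfer and overspill. The latter gives the following
\emph{uniformity principle}. Suppose an internal property of $(a,C)$ is
monotone in $C$, and each $a$ in an internal set has it for some standard $C$.
Then one standard $C$ works for all these $a$.

\section{Views and Terms: Syntax and Semantics}\label{sec:terms}
A \emph{view} $\V$ consists of a finite theory $\Gamma$, multisets $A$ and $B$,
distinct input attributes $p_1,\ldots,p_s$ with $s \geq 1$, and distinct output
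attributes $q_1,\ldots,q_r$. Writing $p^x$ for $p_1^{x_1}\cdots p_s^{x_s}$ and
$\N_+$ for the positive integers, we put
\begin{align*}
  \Rel(\V) = \{(x,y) \in \N_+^s \times \N^r : \Gamma \vdash A\,p^x \I B\,q^y\}.
\end{align*}
Let $\V$ and $\V'$ have the same $s$ and $r$. Then $\V$ is \emph{contained in
$\V'$ up to a constant factor} if there is $C \in \N_+$ such that
$(x,y) \in \Rel(\V)$ always implies $(Cx,y) \in \Rel(\V')$.

For $r = 1$, the \emph{value} of $\V$ is the function
$x \mapsto \sup\{y : (x,y) \in \Rel(\V)\}$, where $\sup\emptyset = 0$.
A function $\N_+^s \to \N$ is \emph{weakly computable} if it is the value of
a view. The usual weak Petri net computers are views in which $A$ is a start
token and $B$ is a stop token. Functions $f,g$ on $\N_+^s$ are
\emph{equivalent} if, for some $C$, we have $f(x) \leq g(Cx)$ and
$g(x) \leq f(Cx)$ for all $x$.

Let $F_1(a) = 2a$ and $F_{k+1}(a) = F_k^{\,a}(1)$. For positive $a,b$, put
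\begin{align*}
  \beta(a,b) = \binom{a+b}{a}, \qquad T_k(a,b) = F_k^{\,b}(a).
\end{align*}
A \emph{term} is built from variables, without constants, by $+$, $\cdot$,
$\min$, $\beta$, and $T_k$ for $k \geq 2$. We use the elementary inequalities
\begin{gather}
  (1+b/a)^a \leq \beta(a,b) \leq (1+b)^a, \qquad
  \beta(a,b) \leq (1+b/a)^{3a} \text{ if } a \leq b, \label{eq:b1}\\
  \beta(a,b)^N \leq \beta(Na,Nb) \leq \beta(a,b)^{3N}, \label{eq:b2}\\
  2a \leq F_k(a) \leq F_{k+1}(a), \qquad F_k^{\,b}(a) \leq F_{k+1}(a+b-1).
  \label{eq:F}
\end{gather}
By induction, every term $\tau$ is monotone and satisfies
\begin{align}
  \tau(x) \geq \min_i x_i, \qquad \tau(Cx) \geq C\tau(x) \quad (C \in \N_+).
  \label{eq:hom}
\end{align}

We first show that all terms occur. The constructions for polynomials and for
the functions $F_k$ follow Hack~\cite{Hack} and Mayr and Meyer~\cite{MM}.

\begin{theorem}[realization]\label{th:real}
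  For every term $\tau$, there are a weakly computable $f$ and a constant $C$
  with $\tau(x) \leq f(x) \leq \tau(Cx)$ for all positive $x$.
\end{theorem}
\begin{proof}
  We describe theories as programs. Each program location is an attribute, and
  exactly one of these is present at a time. A starred block may be repeated
  any number of times. An input is copied by $(p \I p'p'')^*$. Since rewriting
  is monotone, running programs one after another, with separate auxiliary
  attributes, composes their values. Sum and minimum are computed by
  $(a \I q)^*;(b \I q)^*$ and $(ab \I q)^*$, and product by~\eqref{eq:mult}.

  For $T_k$, take inputs $z$ and $n_k$, and repeat in any order the blocks
  \begin{align*}
    & n_1 \I \top;\ (z \I z'z')^*;\ (z' \I z)^*, \\
    & n_{j+1} \I n_j;\ (zz \I z n_j)^* \qquad (1 \leq j < k).
  \end{align*}
  Finally, move $z$ to the output. Let the names of attributes also denote
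  their multiplicities, put $\bar z = z+z'$, and consider
  $F_k^{n_k} \circ \cdots \circ F_1^{n_1}(\bar z)$. The first block at most
  doubles $\bar z$, so it does not increase this quantity. Neither does the
  second block. Indeed, suppose its loop runs $t$ times, and let $h$ be the
  strictly increasing map $F_{j-1}^{n_{j-1}} \circ \cdots \circ F_1^{n_1}$.
  By~\eqref{eq:F},
  \begin{align*}
    F_j^{n_j+t+1}(h(\bar z-t)) \leq F_{j+1}(n_j+h(\bar z))
    \leq F_{j+1}\bigl(F_j^{n_j}(h(\bar z))\bigr).
  \end{align*}
  The quantity is preserved if we always consume the nonzero $n_j$ of least
  index and run the loops to the end. So the value is exactly $T_k$.

  For $\beta$, start with one $z$, run
  \begin{align*}
    \Bigl(a \I \top;\ (z \I z')^*;\
    \bigl(b \I \top;\ (z' \I z''z)^*;\ (z'' \I z')^*\bigr)^*\Bigr)^*,
  \end{align*}
  and output $z+z'+z''$. An outer round that consumes $b_i$ copies of $b$
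  multiplies this sum by at most $1+b_i$, and this is attained. The value is
  therefore
  $g(a,b) = \max\{\prod_{i \leq a}(1+b_i) : \sum_i b_i \leq b\}$.
  By~\eqref{eq:b1}, $g \leq \beta$, and for $a \leq b$ we have
  $g(3a,6b) \geq (1+\lceil b/a\rceil)^{3a} \geq \beta(a,b)$. Hence
  $g(3a,6b)+g(3b,6a)$ lies between $\beta(a,b)$ and $\beta(12a,12b)$. Use it in
  place of $\beta$ and apply~\eqref{eq:hom}.
\end{proof}

\begin{remark}
  Exponentiation $a^b$ is equivalent to $\beta(b,ab)$, but it cannot replace
  $\beta$. Take arguments proportional to $n$ and $n\lceil\log n\rceil$. By
  induction, an expression built from $+$, $\cdot$, $\min$, exponentiation, and
  the $T_k$ is then $\Theta(n^i\log^j n)$, or $2^{\Theta(n^i\log^j n)}$, or at
  least $2^{2^{\Omega(n)}}$, with integers $i \geq 1$ and $j \geq 0$. On the
  same arguments, $\beta$ is $2^{\Theta(n\log\log n)}$.
\end{remark}

\section{Completeness of Estimates}\label{sec:est}
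We now show that no further operations are needed. The counters of a graph will
be bounded one group at a time, and the next notion records a stage of this
process.

A \emph{frame} $(G,W,U,Z)$ consists of a graph, disjoint sets of counters $W$
and $Z \neq \emptyset$, and a set of edges $U$. Other counters are ignored. Its
\emph{parameters} are variables $w_c$ ($c \in W$) and $u_e$ ($e \in U$), which
take positive values. A path $\rho$ \emph{obeys} the parameters if
\begin{align*}
  \rng_c(\rho) \leq w_c \quad (c \in W), \qquad
  \#_e\rho \leq u_e \quad (e \in U).
\end{align*}
It is \emph{bounded} if these quantities are $O(w_c)$ and $O(u_e)$.

A \emph{form} is a nonzero polynomial in the parameters, with coefficients in
$\N$, whose total degree in the $u_e$ is at most one. This restriction will let
us divide a path into rounds. A \emph{basic map} is one of the following maps
of $X \geq 2$, where $P,P'$ are forms and $k \geq 2$:
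\begin{align*}
  X+P, \qquad \beta(P,P')\cdot X, \qquad X^{\beta(P,P')}, \qquad F_k^{\,P}(X).
\end{align*}
Their \emph{levels} are $0$, $1$, $2$, and $k+1$. Once the parameters have
values, the \emph{size} of a basic map is the number $P$ or $\beta(P,P')$. We
write $g \sqsubseteq f$ if $g$ has lower level than $f$, or the same level and
no greater size.

An \emph{estimate} is a nonempty finite composition of basic maps. Basic maps
are monotone in $X$ and in the parameters, and their values are at least $X$
and at least their size. So a cut is closed under an estimate if and only if it
is closed under each of its basic maps, and it then contains their sizes. Let
$g^{[N]}$ result from $g$ by multiplying its forms by $N$.

\begin{lemma}\label{le:calc}
  Let $f,g$ be basic maps.
  \begin{itemize}
  \item[\rm(a)]
    If the level of $g$ is at most that of $f$, then $g\circ f \leq f\circ g$.
  \item[\rm(b)]
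    $g^N \leq g^{[N]} \leq g^{3N}$.
  \item[\rm(c)]
    If $g \sqsubseteq f$ and $X$ is at least the size of $g$, then
    $g(X) \leq f^2(X)$.
  \end{itemize}
  Hence, for an estimate $\Phi$, the iterate $\Phi^N$ is at most the
  composition of the maps $g^{[N]}$, for $g$ in $\Phi$, with lower levels
  applied first.
\end{lemma}
\begin{proof}
  (a) Maps of equal level commute. If $g$ has level $0$, use that $f$ is
  strictly increasing. For levels $1$ and $2$, use $aX^b \leq (aX)^b$. It
  remains to treat $f = F_k$. From $F_k(X+1) = F_{k-1}(F_k(X))$ we get
  $F_j(F_k(X)) \leq F_k(X+1) \leq F_k(F_j(X))$ for $j < k$. We also have
  \begin{align*}
    aF_k(X) \leq F_k(X)^a \leq F_k(aX) \leq F_k(X^a).
  \end{align*}
  The middle step is an equality for $k = 2$. For $k \geq 3$, it holds because
  adding one to the argument at least squares the value.

  (b) This follows from~\eqref{eq:b2}.

  (c) For equal levels, $g \leq f$. Otherwise, note that according to the level
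  of $g$, the number $g(X)$ is at most $2X$, $X^2$, $X^X \leq F_2^2(X)$, or
  $F_k^X(X) \leq F_{k+1}^2(X)$. Each of these is at most $f^2(X)$ for every $f$
  of higher level.
\end{proof}

The next lemma removes a parameter which itself depends on the argument.

\begin{lemma}\label{le:diag}
  Let $\Phi_Y$ be an estimate in which $Y$ is one of the parameters $w_c$. One
  can compute an estimate $\Psi$ in the remaining parameters such that
  $\Phi_Y(Y) \leq \Psi(Y)$ for all $Y \geq 2$, and such that the following
  holds. If a cut $J$ contains the remaining parameters and is closed under
  $\Phi_Y$ for every positive $Y \in J$, then $J$ is closed under $\Psi$.
\end{lemma}
\begin{proof}
  By monotonicity, $\Phi_Y(Y)$ is at most the composition of the maps
  $d(Y) = g_Y(Y)$, where $g_Y$ runs through the basic maps of $\Phi_Y$. The cut
  $J$ is closed under each $d$. So it suffices to treat one basic map in which
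  $Y$ occurs. Let $\Sigma$ be one plus the sum of the remaining parameters. It
  is a form with value in $J$. Below, $C$ is a sufficiently large constant read
  off from $g_Y$.

  \emph{Level $0$.} If $P = P_0+P_1Y$ has degree one in $Y$, then
  $d(Y) = \beta(1,P_1)Y+P_0$ is itself an estimate. If the degree is higher,
  then $J$ is closed under squaring, and we take $\Psi(Y) = (Y+\Sigma)^C$.

  \emph{Level $1$, with $Y$ in only one form}, say $P'$. By~\eqref{eq:b1},
  $d(Y) \geq Y(1+Y/P)^P \geq Y^2$. So $J$ is closed under products and contains
  $P$. Substituting $Y = PX$ shows that $J$ is closed under
  $X \mapsto X^{P+1} = X^{\beta(1,P)}$. Since $d(Y) \leq Y(1+P')^P$, we can
  take $\Psi(Y) = ((Y+\Sigma)^C)^{\beta(1,P)}$.

  \emph{Level $1$ with $Y$ in both forms, or level $2$.} Here $d(Y) \geq 2^Y$,
  and we take $\Psi(Y) = F_2^C(Y+\Sigma)$.

  \emph{Level $k+1 \geq 3$.} Here $F_{k+1}(Y) \leq d(Y) \leq F_{k+1}(Y+P)$, and
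  we take $\Psi(Y) = F_{k+1}^C(Y+\Sigma)$.
\end{proof}

An estimate $\Phi$ \emph{bounds} $Z_0 \subseteq Z$ if the following holds for
all parameter values and all $X \geq 2$: every path that obeys the parameters
and has drops at most $X$ on $Z$ has ranges at most $\Phi(X)$ on $Z_0$. It is
\emph{valid} if it bounds $Z$.

Valid estimates can be \emph{spliced}. Let a path consist of $n$ pieces, where
consecutive pieces are adjacent or joined by one edge. Suppose the $i$th piece
obeys the parameters of a frame with last component $Z$ and valid estimate
$\Phi_i$. If the path has drops at most $X$ on $Z$, then its ranges on $Z$ are
at most
\begin{align}
  (\gamma\Phi_n) \circ \cdots \circ (\gamma\Phi_1)(X),
  \qquad \gamma = 2+\max_{c,e}|\delta_c(e)|.
  \label{eq:splice}
\end{align}
To see this, start the counters of $Z$ at $X$, so that they stay non-negative.
If they are at most $X'$ before a piece, its drops are at most $X'$, and they
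stay at most $X'+\Phi_i(X')$ during it. Multiplication by
$\gamma = \beta(1,\gamma-1)$ is a basic map, so~\eqref{eq:splice} is an
estimate.

Now give the parameters values in $\sN$. A cut $J$ is \emph{stable} if it
contains these values and there is $M \notin J$ such that every bounded path of
length $O(M)$ whose drops on $Z$ lie in $J$ also has its ranges on $Z$ in $J$.
Our goal is to show that every stable cut is closed under a valid estimate.
Because only paths of length $O(M)$ are considered, counters with a supply of
size $M$ may be ignored. Stable cuts will come from the following lemma.

\begin{lemma}\label{le:supply}
  Let $G$ be strongly connected, $D$ a set of counters, and $x \in (\sN)^D$
  positive. Let $\mathcal{P}$ be a set of paths that contains the standard
  paths and is closed under prefixes and concatenation. Call
  $\pi \in \mathcal{P}$ \emph{affordable} if $\drp_c(\pi) = O(x_c)$ for all
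  $c \in D$, and put
  \begin{align*}
    J_c = \{y \in \sN : y \leq \delta_c(\pi)+O(x_c)
    \text{ for some affordable } \pi\}.
  \end{align*}
  Then each $J_c$ is a cut containing $x_c$, and:
  \begin{itemize}
  \item[\rm(a)]
    For $y \in \prod_c J_c$, any two states are joined by an affordable $\pi$
    with $\delta_c(\pi) \geq y_c-O(x_c)$ for all $c \in D$.
  \item[\rm(b)]
    If $\sigma \in \mathcal{P}$ has $\drp_c(\sigma) \in J_c$ for all $c \in D$,
    then $\rng_c(\sigma) \in J_c$ for all $c \in D$.
  \end{itemize}
\end{lemma}
\begin{proof}
  Finitely many affordable paths can be joined by standard paths into an
  affordable path, and each of them loses at most $O(x_c)$ on $c$. This gives
  closure under addition and (a). For (b), take $\pi$ from (a) for
  $y = \drp(\sigma)$, ending where $\sigma$ starts. For every prefix $\sigma'$
  of $\sigma$, the path $\pi\sigma'$ is affordable, and
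  $\delta_c(\sigma') \leq \delta_c(\pi\sigma')+O(x_c)$. So the greatest effect
  of a prefix lies in $J_c$. Adding the drop gives the range.
\end{proof}

For the next three lemmas, fix a frame in which $G$ is strongly connected and
has an edge. Fix also a state $q_0$ and parameter values in $\sN$. For
$V \subseteq Q$, let $\partial V$ be the set of edges with exactly one end in
$V$. For a vector $\nu$ indexed by $E$, put
\begin{align*}
  \nu(\partial V) = \sum_{e \in \partial V}\nu_e, \qquad
  \delta_c^V(\nu) = \sum_{e \text{ with source in } V}\nu_e\,\delta_c(e).
\end{align*}
In a path $\rho$, the edges with source in $V$ form at most
$1+\#\rho(\partial V)$ factors. Therefore
\begin{align}
  |\delta_c^V(\#\rho)| \leq \rng_c(\rho)\,\bigl(1+\#\rho(\partial V)\bigr).
  \label{eq:cut}
\end{align}
This condition is also sufficient, up to a constant. Call a circulation $\nu$
\emph{admissible} if all its entries are positive, $\nu_e = O(u_e)$ for
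$e \in U$, and
\begin{align}
  \delta_c^V(\nu) = O\bigl(w_c(1+\nu(\partial V))\bigr)
  \qquad (c \in W,\ V \subseteq Q).
  \label{eq:adm}
\end{align}
Standard positive circulations are admissible, and so is the sum of two
admissible circulations.

\begin{lemma}\label{le:order}
  Every admissible $\nu$ equals $\#\rho$ for a bounded closed path $\rho$ at
  $q_0$.
\end{lemma}
\begin{proof}
  At each state, list $\nu_e$ copies of every outgoing edge $e$, sorting the
  $j$th copy by the key $j/\nu_e$. Fix a spanning tree directed towards $q_0$.
  At each state other than $q_0$, move one copy of its tree edge to the end of
  the list. Walk from $q_0$, always taking the first unused entry of the
  current list. Since the last exits form a tree directed towards $q_0$, this
  walk $\rho$ is an Euler tour~\cite{BEST}.

  Let $\sigma$ be a prefix of $\rho$. By the choice of the lists, there is
  $f\colon Q \to {}^*[0,1]$ with $\#_e\sigma = f(q)\nu_e+O(1)$ for each edge
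  $e$ with source $q$. Let $f_1 > \cdots > f_n$ be the values of $f$, put
  $f_{n+1} = 0$, and let $V_i = \{q : f(q) \geq f_i\}$. Half of
  $\nu(\partial V_i)$ leaves $V_i$ and half enters it. Hence, up to $O(1)$, the
  prefix $\sigma$ leaves $V_i$ at least $f_i\,\nu(\partial V_i)/2$ times and
  enters it at most $f_{i+1}\,\nu(\partial V_i)/2$ times. The numbers of exits
  and entries differ by at most one, so
  $(f_i-f_{i+1})\,\nu(\partial V_i) = O(1)$. By~\eqref{eq:adm},
  \[
    \delta_c(\sigma) = \sum_{i=1}^n (f_i-f_{i+1})\,\delta_c^{V_i}(\nu)+O(1)
    = O(w_c) \qquad (c \in W). \qedhere
  \]
\end{proof}

Next we determine how often edges can occur in bounded paths. Suppose that for
the edges $e$ of a set $S$ we have forms $m_e$ such that, for all parameter
values,
\begin{align}
  \#_e\rho \leq m_e \quad \text{whenever $\rho$ obeys the parameters.}
  \label{eq:me}
\end{align}
The \emph{tests} are the following linear functionals of $\nu$, each with
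a form as its \emph{limit}:
\begin{itemize}
\item $\nu_e$ for $e \in S$, with limit $m_e$;
\item $\nu_e$ for $e \in U$, with limit $u_e$;
\item $\delta_c^V(\nu)$ for $c \in W$ and $\partial V \subseteq S$, with limit
  $w_c(1+\sum_{e \in \partial V}m_e)$.
\end{itemize}
By~\eqref{eq:cut}, on a path obeying the parameters the absolute value of each
test is at most its limit. Given a cut $I$, a test is \emph{$I$-active} if the
value of its limit lies in $I$. Let $P_I$ be one plus the sum of the limits of
the $I$-active tests. It is a form with value in $I$. A standard non-negative
circulation is \emph{$I$-free} if all $I$-active tests vanish on it.

Let $\lambda$ be an integer linear functional that is non-positive on the
$I$-free circulations. By Farkas' lemma, $\lambda$ is coefficientwise at most
a rational linear combination of the active tests and the flow balances at
states. The flow balances of a path are at most one in absolute value. So we
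can compute $C$ such that, for all parameter values,
\begin{align}
  \lambda(\#\rho) \leq C P_I \quad \text{whenever $\rho$ obeys the parameters.}
  \label{eq:farkas}
\end{align}

\begin{lemma}\label{le:slow}
  Let $J \neq \sN$ be a cut containing the parameter values. There are a set
  $S$ with $U \subseteq S \subseteq E$, forms $m_e$ satisfying~\eqref{eq:me},
  and an admissible $\mu$ such that
  \begin{itemize}
  \item[\rm(a)] $m_e \in J$ and $m_e \leq \mu_e = O(m_e)$ for $e \in S$;
  \item[\rm(b)] some $J$-free circulation has support $E \setminus S$.
  \end{itemize}
  The family $(m_e)_{e \in S}$ comes from a finite list of families
  satisfying~\eqref{eq:me}, which is computable from the frame.
\end{lemma}
\begin{proof}
  Let $I_e$ be the cut of all numbers that are at most $\nu_e$ for some
  admissible $\nu$. By Lemma~\ref{le:order}, if a form $m_e$
  satisfies~\eqref{eq:me}, then all elements of $I_e$ are $O(m_e)$. We start
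  with $S = \emptyset$ and add edges in order of increasing $I_e$, keeping
  $m_e \in I_e$. At each stage, a sum of admissible circulations gives $\mu$
  with $\mu_e \geq m_e$ on $S$.

  Let $I$ be the least $I_e$ with $e \notin S$, and suppose $I \subseteq J$. We
  claim that some edge outside $S$ is used by no $I$-free circulation.
  Otherwise, there is an $I$-free $\varphi$ with support $E \setminus S$. Choose
  $Y \notin I$ not exceeding the limit of any inactive test. Then
  $\mu+Y\varphi$ is admissible. Indeed, active tests do not change, and
  inactive tests change by $O(Y)$, which their limits allow. If
  $\partial V \not\subseteq S$, then $\delta_c^V$ changes by $O(Y)$ and the
  total on $\partial V$ grows by at least $Y$. So $Y \in I_e$ for all
  $e \notin S$, a contradiction.

  For the edge $e$ given by the claim, \eqref{eq:farkas} yields the form
  $m_e = CP_I$. Its value lies in $I$, so $I_e = I$, and we add $e$ to $S$.

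  The process ends with $S = \{e : I_e \subseteq J\}$, which contains $U$. If
  an edge $e$ is used by no $J$-free circulation, then $I_e \subseteq J$
  by~\eqref{eq:farkas}. This gives (b). Each step is determined by a set of
  tests and an edge, so trying all possibilities gives the list.
\end{proof}

Keep $J$, $S$, $m_e$, and $\mu$ from Lemma~\ref{le:slow}. Let $\theta$ be the
least value of the $m_e$, or any number outside $J$ if $S = \emptyset$. Let
$Y_0 \in J$ be the value of $P_J$. Let $M \notin J$ be at most the limit of
each test that is not $J$-active. The next lemma says that up to $\theta$
paths, each using its share of the edges in $S$, can be performed one after
another, with repairs in between.

\begin{lemma}\label{le:repair}
  Let $\psi$ be $J$-free with support $E \setminus S$. Let
  $(\pi_i,Y_i)_{1 \leq i \leq N}$ be an internal sequence with $N \leq \theta$,
  $Y_i \geq Y_0$, and $\sum_{i=1}^N Y_i \leq M$. Suppose each $\pi_i$ is
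  a closed path at $q_0$ with $\rng_c(\pi_i) = O(w_c)$ for $c \in W$ and
  $\#_e\pi_i = O(m_e/\theta)$ for $e \in S$. Then, for each sufficiently large
  standard $C$, there is an internal sequence of closed paths $\kappa_i$ at
  $q_0$ such that $\pi_1\kappa_1\cdots\pi_N\kappa_N$ is bounded and
  \begin{align*}
    \#\kappa_i = CY_i\psi+O(Y_0),
  \end{align*}
  with an error term independent of $C$.
\end{lemma}
\begin{proof}
  By the uniformity principle, the implied constants do not depend on $i$. Let
  $L$ map a circulation to the tuple of its $J$-active tests. The image of $L$
  is a free abelian group, so $L$ has a homomorphic section. Hence each
  circulation $\nu$ has a companion circulation $\nu'$ with $L\nu' = L\nu$ and
  $\|\nu'\| = O(\|L\nu\|)$. In particular, $\mu'$ and $(\#\pi_i)'$ are
  $O(Y_0)$.

  For a large standard $C_0$, put $s_i = C_0(1/\theta+Y_i/M)$ and
  $t_i = s_1+\cdots+s_i \leq 2C_0$. Round $t_i\mu'$, in a fixed basis of the
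  group of circulations, to a circulation $\lambda_i$ at distance $O(1)$. With
  $\lambda_0 = 0$, define
  \begin{align*}
    \nu_i = \lambda_i-\lambda_{i-1}-(\#\pi_i)'+CY_i\psi.
  \end{align*}
  Then $\nu_i = CY_i\psi+O(Y_0)$ and
  \begin{align}
    L\nu_i = s_iL\mu-L(\#\pi_i)+O(1).
    \label{eq:L}
  \end{align}
  For $e \in S$ and $C_0$ large, this gives
  $\nu_{i,e} \geq s_i\mu_e/2 \geq \max(1,\#_e\pi_i)$, and also
  $\nu_{i,e} = O(\mu_e)$. For $e \notin S$ and $C$ large,
  $\nu_{i,e} \geq Y_i$.

  We check~\eqref{eq:adm} for $\nu_i$. If $\delta_c^V$ is an active test, it
  follows from~\eqref{eq:L}, using~\eqref{eq:adm} for $\mu$ and~\eqref{eq:cut}
  for $\pi_i$. Otherwise, since $\nu_i = O(Y_i)$, it suffices to show
  $w_c(1+\nu_i(\partial V)) \geq Y_i$. This is clear if
  $\partial V \not\subseteq S$. If $\delta_c^V$ is an inactive test, then
  \begin{align*}
    w_c(1+\nu_i(\partial V)) \geq
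    \frac{Y_i}{M}\,w_c\Bigl(1+\sum_{e \in \partial V}m_e\Bigr) \geq Y_i.
  \end{align*}
  So $\nu_i$ is admissible, and Lemma~\ref{le:order} gives a bounded
  $\kappa_i$ with $\#\kappa_i = \nu_i$.

  Finally, $L$ takes the value $t_iL\mu+O(1)$ on
  $\pi_1\kappa_1\cdots\pi_i\kappa_i$. The active tests include
  $\delta_c = \delta_c^Q$ for $c \in W$ and the counts of edges in $U$. So these
  prefixes have effects $O(w_c)$ and counts $O(u_e)$. As each factor
  $\pi_i\kappa_i$ has ranges $O(w_c)$, the whole path is bounded.
\end{proof}

We can now prove the main technical result. The idea is to cut paths into
rounds at a least frequent edge. If the weakest estimate for one round is
iterated $\theta$ times, we obtain an upper bound. Conversely, since no group
of counters has a weaker estimate, all counters can be made to grow at that
rate together.

\begin{theorem}[completeness of estimates]\label{th:est}
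  For every frame one can compute a finite set $\B$ of valid estimates such
  that, for all parameter values in $\sN$, every stable cut is closed under
  a member of $\B$.
\end{theorem}
\begin{proof}
  We use induction on $|Q|+|E|$ and, for a fixed graph, on $|Z|$. Fix parameter
  values and a stable cut $J$. We construct a valid estimate under which $J$ is
  closed. The construction makes choices from computable finite lists. The
  validity of its outcome does not depend on the values and the cut that
  suggested the choices. So we can let $\B$ be the set of all possible
  outcomes.

  If $G$ has no edges, take $X+1$. If $G$ is not strongly connected, then $J$
  is stable for each strongly connected component. Splice the estimates for the
  components in a topological order.

  Now let $G$ be strongly connected with an edge. Take $S$, $m_e$, $\theta$,
  $Y_0$, and $M$ as above, with $M \notin J$ small enough to witness stability.
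  We first find a nonempty $Z_0 \subseteq Z$ and an estimate $\Phi_0$ that
  bounds $Z_0$ and under which $J$ is closed.

  \medskip\noindent
  \emph{Case 1: $2^\theta Y \notin J$ for some $Y \in J$.}
  We may assume $Y \geq Y_0$. Suppose some $J$-free $\psi$ has
  $\delta_z(\psi) > 0$ for all $z \in Z$. Adding the circulation of
  Lemma~\ref{le:slow}(b) to a large multiple of $\psi$, we may assume that its
  support is $E \setminus S$. Let $N \leq \theta$ be greatest with
  $2^{N+1}Y \leq M$, and put $Y_i = 2^iY$ for $1 \leq i \leq N$. Then
  $Y_N \notin J$.

  Lemma~\ref{le:repair}, with empty $\pi_i$, gives a bounded path
  $\kappa_1\cdots\kappa_N$ and a standard $k$ such that $\kappa_i$ has length
  and drops at most $kY_i$, and effect at least $Y_i$ on each counter of $Z$.
  The path $\kappa_1^{2k}\cdots\kappa_N^{2k}$ is still bounded and has length
  $O(M)$. Each block gains enough on $Z$ to cover the drops of the next one. So
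  the drops of this path on $Z$ are at most $kY_1 \in J$, while its effects are
  at least $Y_N$. This contradicts stability.

  Hence no such $\psi$ exists. By separation, there is a nonzero $r \in \N^Z$
  such that $\sum_z r_z\delta_z$ is non-positive on the $J$-free circulations.
  Let a path obey the parameters and have drops at most $X$ on $Z$.
  By~\eqref{eq:farkas}, each prefix $\sigma$ has
  $\sum_z r_z\delta_z(\sigma) \leq CP_J$, while $\delta_z(\sigma) \geq -X$ for
  all $z \in Z$. So the support $Z_0$ of $r$ is bounded by
  $\Phi_0(X) = C'(X+P_J)$ for a computable $C'$, and $J$ is closed under
  $\Phi_0$.

  \medskip\noindent
  \emph{Case 2: $J$ is closed under multiplication by $2^\theta$.}
  Then $\theta \in J$, so $\theta$ is the value of $m_{e_0}$ for some
  $e_0 \in S$. For $e \in S$, put $b_e = \lceil m_e/m_{e_0}\rceil$. The
  \emph{round frames} are
  \begin{align*}
    (G-e_0,\ W,\ S \setminus \{e_0\},\ Z') \qquad
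    (\emptyset \neq Z' \subseteq Z),
  \end{align*}
  with parameter values $w_c$ and $b_e$. Let $\B'$ be the union of their sets
  of estimates, given by induction. For $e \in U$ we have
  $b_e \leq m_e = O(u_e)$, so $J$ is stable for the round frame with $Z' = Z$.
  Thus $J$ is closed under some member of $\B'$. Among these members, choose
  $\Phi$ whose $\sqsubseteq$-greatest basic map $g$ is $\sqsubseteq$-least. Let
  $Z_0$ be the last component of its frame.

  \emph{The upper bound.} In this paragraph the parameters have arbitrary
  values. Take a path obeying them, remove the occurrences of $e_0$, and cut
  after every $b_e$th occurrence of each other $e \in S$. This gives at most
  $n = (|S|+1)m_{e_0}$ pieces, each obeying the parameters of the round frame.
  By~\eqref{eq:splice}, drops at most $X$ lead to ranges at most
  $(\gamma\Phi)^n(X)$ on $Z_0$. A form of the round frame can be written as
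  $P = P_0+\sum_e P_eb_e$, where $P_0$ and the $P_e$ are polynomials in $w$.
  Put
  \begin{align*}
    P^\sharp = (|S|+1)\Bigl(P_0\,m_{e_0}+\sum_e P_e\,(m_{e_0}+m_e)\Bigr).
  \end{align*}
  This is a form of the original frame, and $nP \leq P^\sharp \leq 2nP$. Let
  $\Phi_0$ result from $\gamma\Phi$ by replacing each form $P$ by $P^\sharp$
  and applying lower levels first. By Lemma~\ref{le:calc}, $\Phi_0$ bounds
  $Z_0$.

  \emph{The lower bound.} Return to the fixed values. We show that $J$ is
  closed under $g^\theta$. This suffices: by Lemma~\ref{le:calc}(c), $J$ is
  then closed under $f^\theta$ for each basic map $f$ of $\Phi$. It is also
  closed under multiplication by $\gamma^\theta$, and hence under $\Phi_0$ by
  Lemma~\ref{le:calc}(b).

  There is nothing to prove if $\theta$ is standard. If $g$ has level $0$, or
  level $1$ and standard size, the assumption of Case~2 suffices. In the
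  remaining cases, $\theta$ is infinite, and $g(X)/X$ is infinite for every
  infinite $X$. Let $X_0 \in J$ exceed $\theta$, $Y_0$, the size of $g$, and
  all $w_c$ and $b_e$. Take it so large that each member of $\B'$ under which
  $J$ is not closed maps $X_0$ outside $J$. Decrease $M \notin J$ so that it is
  at most each of these finitely many images.

  \emph{Claim.} Let $X \geq X_0$ and $X' = g^2(X) \leq M$. Let $\mathcal{P}$ be
  the set of paths in $G$ with ranges $O(w_c)$ on $W$, counts $O(b_e)$ on $S$,
  and length $O(X')$. Then some closed path at $q_0$ in $\mathcal{P}$ has drop
  $O(X)$ and effect at least $X'-O(X)$ on every counter of $Z$.

  Apply Lemma~\ref{le:supply} with $D = Z$ and $x_z = X$. Let $J'$ be the least
  of the cuts $J_z$, and $Z' = \{z : J_z = J'\}$. By part (a) of that lemma, it
  suffices to show $X' \in J'$. Suppose not. Choose $M' \notin J'$ with
  $M' \leq X'$ and $M' \in J_z$ for all $z \in Z \setminus Z'$. In the round
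  frame for $Z'$, a bounded path of length $O(M')$ belongs to $\mathcal{P}$,
  and its drop on each $z \in Z \setminus Z'$ lies in $J_z$. By part (b), $J'$
  is stable for that frame. So $J'$ is closed under some $\Phi' \in \B'$. If
  $J$ is not closed under $\Phi'$, then $\Phi'(X) \geq M \geq X'$. If it is,
  then the greatest basic map $f$ of $\Phi'$ satisfies $g \sqsubseteq f$ by the
  choice of $g$, and $X' \leq f^4(X)$ by Lemma~\ref{le:calc}(c). Either way
  $X' \in J'$, which proves the claim.

  Put $X_i = g^i(X_0)$ and suppose $X_\theta \notin J$. Let $N \leq \theta$ be
  greatest with $X_{N+2} \leq M$. As $J$ is closed under $g$, we have
  $X_N \notin J$. The claim and the uniformity principle give an internal
  sequence $\pi_1,\ldots,\pi_N$ of paths for $X_1,\ldots,X_N$. Since
  $NY_0 \leq X_N \leq M$, Lemma~\ref{le:repair} applies with all $Y_i = Y_0$.
  It gives a bounded path $\pi_1\kappa_1\cdots\pi_N\kappa_N$ in which each
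  $\kappa_i$ has length $O(Y_0)$. The factor $\pi_i\kappa_i$ has length
  $O(X_{i+2})$, so the total length is $O(M)$. On each counter of $Z$, this
  factor has drop $O(X_i)$ and effect at least $X_{i+2}/2$, which covers the
  drop of the next factor. So the whole path has drops $O(X_1)$ on $Z$ and
  effects outside $J$, contradicting stability.

  Hence $g^\theta(X_0) \in J$ for all sufficiently large $X_0 \in J$. This
  completes Case~2.

  \medskip\noindent
  \emph{The remaining counters.} If $Z_0 = Z$, we are done. Otherwise, consider
  the frame $(G,W \cup Z_0,U,Z \setminus Z_0)$ and give all its new parameters
  one positive value $Y \in J$. Since drops are at most ranges, $J$ is stable
  for it. By induction, $J$ is closed under one of its finitely many estimates
  $\Phi_Y$. These are monotone in $Y$, so one of them works for all positive
  $Y \in J$. Take $\Psi$ from Lemma~\ref{le:diag}. A path that obeys the
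  original parameters and has drops at most $X$ on $Z$ obeys the new ones for
  $Y = \Phi_0(X)$. Its ranges on $Z$ are therefore at most
  $\Phi_Y(Y) \leq \Psi(\Phi_0(X))$. So $\Psi \circ \Phi_0$ is valid, and $J$ is
  closed under it.
\end{proof}

\section{Closures}\label{sec:closure}
We first turn estimates into terms. Consider a frame with $U = \emptyset$. For
each basic map $g$, one can compute a term $\hat g$ in $X$ and the parameters
such that $g(X) \leq \hat g(X) \leq C\cdot g^C(X)$ for a constant $C$.

Indeed, a non-constant form $P$ becomes a term $\hat P$ with
$P \leq \hat P \leq CP$ if we replace its constant summand by that many copies
of another of its monomials. A non-constant $\beta(P,P')$ has a term $K$ with
$\beta(P,P') \leq K \leq \beta(P,P')^C$. We take $K = \beta(\hat P,\hat P')$,
or, if one form is constant, say $P$, the term for the form $(1+P')^P$. The
basic maps of non-constant size then become
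\begin{align*}
  X+\hat P, \qquad K\cdot X, \qquad \beta(K,K\cdot X), \qquad T_k(X,\hat P),
\end{align*}
where we use $X^K \leq \beta(K,KX) \leq X^{6K}$. For constant size, we use sums
and products of copies of $X$, and iterates of $\beta(X,X)$ for $k = 2$ or of
$T_{k-1}(X,X)$ for $k \geq 3$. The last two lie between $F_k(X)$ and
$F_k^2(X)$. By composition, each estimate $\Phi$ gives a term
$\hat\Phi \geq \Phi$, and every cut closed under $\Phi$ is closed under
$\hat\Phi$.

\begin{theorem}[strongly connected graphs]\label{th:scc}
  Let $G$ be strongly connected with counters $D$. For each $c \in D$ one can
  compute $\tau_c$, which is $\infty$ or a term in $(x_d)_{d \in D}$, such that
  for some constant $C$ and all $x \in \N_+^D$:
  \begin{itemize}
  \item[\rm(i)]
    every path $\rho$ with $\drp(\rho) \leq x$ has
    $x+\delta(\rho) \leq \tau(x)$;
  \item[\rm(ii)]
    for every $y \in \N^D$ with $y \leq \tau(x)$, any two states are joined by
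    a path $\rho$ with $\drp(\rho) \leq Cx$ and $Cx+\delta(\rho) \geq y$.
  \end{itemize}
\end{theorem}
\begin{proof}
  A \emph{scheme} is a sequence of disjoint nonempty sets
  $Z_1,\ldots,Z_n \subseteq D$, together with estimates $\Phi_i$ from the sets
  that Theorem~\ref{th:est} gives for the frames
  $(G,Z_1 \cup \cdots \cup Z_{i-1},\emptyset,Z_i)$. It assigns to $c \in Z_i$
  the term
  \begin{align*}
    t_c = 2\,\hat\Phi_i\Bigl(2\sum_{z \in Z_i}x_z\Bigr),
  \end{align*}
  in which each parameter $w_d$ is replaced by $t_d$. By induction on $i$, every
  path with $\drp(\rho) \leq x$ has $x_c+\rng_c(\rho) \leq t_c(x)$. Let
  $\tau_c$ be the minimum of the terms assigned to $c$ by the finitely many
  schemes, or $\infty$ if there are none. Then (i) holds.

  For (ii), let $x$ be a positive vector over $\sN$, and apply
  Lemma~\ref{le:supply} to the set of all paths. Let
  $I_1 \subsetneq \cdots \subsetneq I_n$ be the cuts $J_c$ other than $\sN$, and
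  $Z_i = \{c : J_c = I_i\}$. We choose the $\Phi_i$ in order so that
  $t_c(x) \in J_c$. Suppose this has been done below $i$. Choose $M \notin I_i$
  lying in all the greater cuts $J_c$. Consider the $i$th frame with
  $w_d = t_d(x)$, and a bounded path of length $O(M)$ whose drops on $Z_i$ lie
  in $I_i$. Its drop on every $c \in D$ lies in $J_c$. By
  Lemma~\ref{le:supply}(b), $I_i$ is stable, and Theorem~\ref{th:est} gives the
  required $\Phi_i$.

  Thus every $y \leq \tau(x)$ over $\sN$ lies in $\prod_c J_c$. By
  Lemma~\ref{le:supply}(a), the path in (ii) exists with a standard $C$
  depending on $x$ and $y$. The uniformity principle gives one $C$ for all $x$
  and $y$, and transfer completes the proof.
\end{proof}

A general theory has attributes whose multiplicities stay small and must be
tracked exactly. We separate them from the others by a variant of the
construction of Karp and Miller~\cite{KM}.

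\begin{theorem}[closures]\label{th:closure}
  Let $\Gamma$ be a finite theory, $A$ a multiset, and $p_1,\ldots,p_s$ distinct
  attributes with $s \geq 1$, all over a finite set of attributes $R$. One can
  compute vectors $\Cl_1,\ldots,\Cl_m$ indexed by $R$, whose entries are natural
  numbers, $\infty$, or terms in $x_1,\ldots,x_s$, such that for some constant
  $C$, all $x \in \N_+^s$, and all multisets $B$ over $R$:
  \begin{itemize}
  \item[\rm(i)]
    if $\Gamma \vdash A\,p^x \I B$, then $B \leq \Cl_j(x)$ for some $j$;
  \item[\rm(ii)]
    if $B \leq \Cl_j(x)$ for some $j$, then $\Gamma \vdash A\,p^{Cx} \I B$.
  \end{itemize}
\end{theorem}
\begin{proof}
  Let the rules act on vectors in $(\N \cup \{\omega\})^R$, leaving the entries
  $\omega$ unchanged. A \emph{pump} at $v$ is a sequence of rules leading from
  $v$ to some $v' \geq v$ with $v' \neq v$. Its existence amounts to finitely
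  many provability questions for $\Gamma$ with the $\omega$-attributes erased.
  So it is decidable, and a pump can be found if there is one.

  We build a graph from the root obtained from $A$ by putting $\omega$ at
  $p_1,\ldots,p_s$. If a node $v$ has a pump, fix one and give $v$ a single
  \emph{acceleration edge}. It leads to the vector obtained from $v$ by putting
  $\omega$ wherever $v' > v$. Otherwise, give $v$ one edge for each applicable
  rule. This graph is finite. If not, K\"onig's lemma gives an infinite simple
  path, which eventually has only rule edges. By Dickson's lemma, one of the
  nodes on this final part has a pump, a contradiction.

  Every rewriting sequence from $A\,p^x$ follows a path in the graph, with
  acceleration edges inserted, and the finite entries of the nodes are the
  exact multiplicities. Within a strongly connected component, the set of
  $\omega$-attributes is constant.

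  The \emph{route} of a path from the root consists of its edges between
  components and its last node. There are finitely many routes. Along each
  route we maintain a \emph{bound}, a term or $\infty$, for every
  $\omega$-attribute. Let $\gamma$ exceed all multiplicities in $\Gamma$.
  \begin{itemize}
  \item
    At the root, $p_i$ has the bound $(A(p_i)+1)x_i$.
  \item
    In a component, take as counters the $\omega$-attributes whose bounds are
    not $\infty$. Substitute their bounds into the terms of
    Theorem~\ref{th:scc}.
  \item
    At a rule edge between components, multiply the bounds by $\gamma$.
  \item
    At an acceleration edge from $v$, give each new $\omega$-attribute $q$ the
    bound $(v(q)+1)\min_i x_i$.
  \end{itemize}
  The closure of the route is its last node with each $\omega$ replaced by its
  bound. Part (i) follows from Theorem~\ref{th:scc}(i).

  For (ii), we prove the following by induction along the route, where $t$ is
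  the current vector of bounds. For each $k$ there is $C$ such that, for all
  $x$ and all finite $y \leq k\,t(x)$, the multiset $A\,p^{Cx}$ rewrites to one
  that agrees with the finite entries of the current node and is at least $y$
  on its $\omega$-attributes.

  This is clear at the root. It survives a rule edge because all terms are at
  least $1$. At an acceleration edge, repeat the pump a suitable constant times
  $\min_i x_i$ times. This fills the new $\omega$-attributes and leaves the
  remaining finite entries unchanged. By~\eqref{eq:hom}, it costs only
  a constant multiple of the old bounds. In a component, we have
  $k\tau(t(x)) \leq \tau(k\,t(x))$ on the counters. So
  Theorem~\ref{th:scc}(ii) gives a path to the required node which reaches $y$
  from a constant multiple of $t(x)$. The induction hypothesis supplies this
  multiple, with $\gamma$ further copies of each attribute to keep the rules
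  applicable. It also supplies whatever finite amount is needed of the
  attributes with bound $\infty$.
\end{proof}

Theorem~\ref{th:closure} also gives \emph{closures of a view} with fixed
consequent $B$. Discard the closures in which a numerical entry is less than
the corresponding entry of $B$. In the others, subtract $B$ from the numerical
entries and keep only the outputs. Since
$B(q)+\tau(x) \leq \tau((B(q)+1)x)$, for some $C$ we get
\begin{align}
  (x,y) \in \Rel(\V) \ \Longrightarrow\ y \leq \Cl_j(x) \text{ for some } j
  \ \Longrightarrow\ (Cx,y) \in \Rel(\V).
  \label{eq:view}
\end{align}

\begin{theorem}[weakly computable functions]\label{th:weak}
  Every unbounded weakly computable function $\N_+^s \to \N$ is equivalent to
  a term, which can be computed from the view. Conversely, every term is
  equivalent to such a function.
\end{theorem}
\begin{proof}
  By~\eqref{eq:view}, $f(x) \leq \max_j \Cl_j(x) \leq f(Cx)$. As $f$ is finite,
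  no $\Cl_j$ is $\infty$. As $f$ is unbounded, some $\Cl_j$ is a term.
  By~\eqref{eq:hom}, the maximum is equivalent to the sum of those $\Cl_j$ that
  are terms. The converse is Theorem~\ref{th:real}.
\end{proof}

\section{Computational Issues}\label{sec:comput}
To compare views, it remains to compare terms. For positive nonstandard
numbers, write $a \preceq b$ if $a = O(b)$, with the associated relations
$\prec$ and $\asymp$. For an operation $\op$ among $+$, $\cdot$, $\min$,
$\beta$, and $T_k$, consider the cut
\begin{align*}
  \op\langle a,b\rangle =
  \{y \in \sN : y \leq \op(Ca,Cb) \text{ for some standard } C\}.
\end{align*}
An \emph{atom} is a condition $a \preceq b$ or $y \in \op\langle a,b\rangle$ on
variables $y,a,b$.

\begin{lemma}\label{le:atoms}
  It is decidable whether a Boolean combination of atoms has a solution in
  positive elements of $\sN$.
\end{lemma}
\begin{proof}
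  Atoms depend only on $\asymp$-classes. Add a variable $1$ standing for the
  number one. The atoms for $+$, $\cdot$, and $\min$ are Boolean combinations
  of \emph{comparisons} of monomials by $\preceq$. For an atom
  $y \in \beta\langle a,b\rangle$, distinguish the symmetric cases
  $a \preceq b$ and $b \preceq a$. In the first, add variables
  $r,\ell_y,\ell_r$ and require $ra \asymp b$, $\ell_y \asymp \log 2y$, and
  $\ell_r \asymp \log 2r$. Such values always exist. By~\eqref{eq:b1}
  and~\eqref{eq:b2}, the atom now says $\ell_y \preceq a\ell_r$.

  Call a requirement $\ell \asymp \log 2v$ a \emph{link} $(\ell,v)$, and include
  the link $(1,1)$. We are left with a set of links and a Boolean combination
  of comparisons and $T_k$-atoms, where $2 \leq k \leq k_0$ for some
  $k_0 \geq 2$.

  \emph{The diagram of a solution.} Modulo finite numbers, the logarithms of
  the variables span a finite-dimensional ordered real vector space. Such
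  a space is ordered lexicographically. So there are nonstandard reals
  $1 = h_0 \prec h_1 \prec \cdots \prec h_n$, with $n$ at most the number of
  variables, and standard reals $\alpha_{v,i}$ with
  \begin{align}
    \log v = \sum_{i=1}^n \alpha_{v,i}h_i+O(1).
    \label{eq:alpha}
  \end{align}
  The row of the variable $1$ is zero, and the last nonzero entry of any row is
  positive. Let $\rk v$ be the index of that entry, or $0$ for a zero row.
  Then $\log 2v \asymp h_{\rk v}$. Comparisons are lexicographic linear
  inequalities between rows.

  Put $b_i = \lceil 2^{h_i}\rceil$. The cut $T_k\langle a,z\rangle$ consists of
  the numbers that are at most $F_k^{Cz}(a)$ for some standard $C$. It is closed
  under squaring, and it does not change when $a$ is doubled or squared. So in
  the atom $y \in T_k\langle a,z\rangle$ we may replace $y$ and $a$ by
  $b_{\rk y}$ and $b_{\rk a}$. Since numbers of iterations add, the atom is
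  equivalent to
  \begin{align}
    b_i \in T_k\langle b_{i-1},z\rangle
    \quad\text{for all $i$ with } \rk a < i \leq \rk y.
    \label{eq:step}
  \end{align}
  The condition for $i$ is true if $\rk z \geq i$. It is false if $i = 1$ and
  $\rk z = 0$.

  For $i \geq 2$, consider the cuts $T_k\langle b_{i-1},z\rangle$ with
  $\rk z < i$. They increase strictly with $(k,z)$ in the lexicographic
  preorder, where $z$ is compared by $\preceq$. For fixed $k$, this is clear.
  For different $k$, note that $b_{i-1}$ is infinite and $z$ is at most
  a standard power of it. By~\eqref{eq:F}, all elements of
  $T_k\langle b_{i-1},z\rangle$ are then less than $F_{k+1}^2(b_{i-1})$.

  The \emph{position} of $i$ is the final segment of these pairs $(k,z)$ whose
  cut contains $b_i$. Call $i$ \emph{short} if its position contains all the
  pairs, that is, if $b_i \in T_2\langle b_{i-1},1\rangle$. The \emph{diagram}
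  consists of the matrix $\alpha$ and the positions. It determines the truth of
  all comparisons and $T_k$-atoms. For any links $(\ell,v)$ and $(\ell',v')$,
  it satisfies:
  \begin{itemize}
  \item[(L1)]
    $\ell \preceq \ell'$ if and only if $\rk v \leq \rk v'$;
  \item[(L2)]
    if $\rk v > 0$, then $0 < \rk\ell < \rk v$, and each $i$ with
    $\rk\ell < i \leq \rk v$ is short.
  \end{itemize}
  The last assertion follows from~\eqref{eq:step}, because
  $v \in T_2\langle\ell,1\rangle$.

  \emph{Realizing a diagram.} Conversely, take any matrix with rows as above
  and any final segments as positions, satisfying (L1) and (L2). We choose
  $h_1 \prec h_2 \prec \cdots$ in turn and put
  $v = \lceil 2^{\sum_i \alpha_{v,i}h_i}\rceil$. The value of $v$ is known once
  $h_{\rk v}$ has been chosen. We maintain the invariant
  \begin{align*}
    h_i \prec \ell \quad\text{for each link $(\ell,v)$ with }
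    \rk\ell \leq i < \rk v.
  \end{align*}
  It is automatic when $\rk\ell = i$. Let $h_1$ be any infinite number. For
  $i \geq 2$ there are three cases.
  \begin{itemize}
  \item
    Some link $(\ell,v)$ has $\rk v = i$. Put $h_i = \ell$. The invariant gives
    $h_{i-1} \prec h_i$, and (L1) shows that it is preserved. Since
    $\rk\ell < i$, the index $i$ is short, as (L2) prescribes.
  \item
    There is no such link, and $i$ is to be short. Let $h$ be the least of
    $h_{i-1}^2$ and the values $\ell$ of links with $\rk\ell < i < \rk v$. Put
    $h_i = \sqrt{h_{i-1}h}$. Then $h_{i-1} \prec h_i \prec h$, and $i$ is short.
  \item
    The index $i$ is not to be short. By (L2), no link has
    $\rk\ell < i \leq \rk v$. Since the chain of cuts is strict, we can choose
    $b_i$ in the prescribed position. Put $h_i = \log b_i$. As $b_i$ exceeds
    all standard powers of $b_{i-1}$, we have $h_{i-1} \prec h_i$.
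  \end{itemize}
  The resulting values have the given diagram, and by (L1) they satisfy all
  links.

  So a solution exists if and only if some diagram satisfies (L1), (L2), and
  the Boolean combination. There are finitely many choices of $n$, the ranks,
  the preorder on the variables, and the positions. For each choice, the
  existence of $\alpha$ is a sentence of linear real arithmetic, which is
  decidable.
\end{proof}

\begin{theorem}[decidability]\label{th:decide}
  Given views $\V$ and $\V'$ with the same numbers of inputs and outputs, it is
  decidable whether $\V$ is contained in $\V'$ up to a constant factor. In
  particular, for weakly computable $f$ and $g$ given by views, it is decidable
  whether there is $C$ with $f(x) \leq g(Cx)$ for all positive $x$.
\end{theorem}
\begin{proof}
  Compute the closures $\Cl_j$ of $\V$ and $\Cl'_{j'}$ of $\V'$.
  By~\eqref{eq:view}, containment holds if and only if there is $C$ such that,
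  for all $x$ and $j$, some $j'$ has $\Cl_j(x) \leq \Cl'_{j'}(Cx)$. Here we use
  that the finite vectors below $\Cl_j(x)$ form a directed set, so that one
  $j'$ serves for all of them.

  By transfer, containment fails if and only if there are a positive $x$ over
  $\sN$, an index $j$, and for each $j'$ an output $q$, such that
  \begin{align*}
    \Cl_j(x)(q) > \Cl'_{j'}(Cx)(q) \quad\text{for all standard } C.
  \end{align*}
  We try all choices of $j$ and of the outputs. A condition is false if its
  right side is $\infty$, or if it has a number on the left and a term on the
  right. It is true if only its left side is $\infty$. Two numbers are compared
  directly. A term on the left can be made to exceed a number on the right by
  replacing $x$ with a standard multiple, which preserves the other conditions.
  So it remains to decide, for terms $s_i$ and $t_i$, whether some $x$
  satisfies
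  \begin{align}
    s_i(x) > t_i(Cx) \quad\text{for all $i$ and all standard } C.
    \label{eq:sep}
  \end{align}

  Introduce a variable $y_u$ for each occurrence of a subterm $u$, where
  $y_u = x_l$ if $u$ is the variable $x_l$. For $u = \op(a,b)$, require
  $y_u \in \op\langle y_a,y_b\rangle$ if $u$ occurs in some $s_i$, and
  $y_u \notin \op\langle y_a,y_b\rangle$ if it occurs in some $t_i$. Require
  also $y_{t_i} \prec y_{s_i}$. We show that these conditions are solvable if
  and only if~\eqref{eq:sep} is.

  Given a solution of the conditions, induction with~\eqref{eq:hom} shows that
  $y_{s_i} \leq s_i(C_0x)$ for a standard $C_0$, and that
  $t_i(Cx) = O(y_{t_i})$ for every standard $C$. So $C_0x$
  satisfies~\eqref{eq:sep}. Conversely, let $x$ satisfy~\eqref{eq:sep}, and let
  $d$ bound the heights of the terms. By overspill, there is an infinite $H$
  with $s_i(x) > t_i(H^{d+1}x)$ for all $i$. Put $y_u = u(x)$ in the $s_i$. Put
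  $y_u = u(H^hx)$ for a subterm $u$ of height $h$ in the $t_i$, where variables
  have height $0$. For such $u = \op(a,b)$ and standard $C$,
  \eqref{eq:hom} gives
  $\op(Cy_a,Cy_b) \leq u(CH^{h-1}x) < y_u$. It also gives
  $Hy_{t_i} < y_{s_i}$. So all conditions hold, and Lemma~\ref{le:atoms}
  applies.

  For functions, use the same procedure after adding the closure $0$ to both
  lists, which accounts for the convention $\sup\emptyset = 0$.
\end{proof}

\begin{remark}
  (a) The constant factor cannot be dropped. By the unsolvability of Hilbert's
  tenth problem, it is undecidable whether one polynomial with coefficients in
  $\N$ is everywhere at most another. Polynomials are weakly computable, so
  $\Rel(\V) \subseteq \Rel(\V')$ is undecidable~\cite{Hack}.

  (b) Theorem~\ref{th:decide} remains true if inputs may be zero. Treat each
  set of vanishing inputs separately by removing them from both views. If no
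  input remains, use a fresh attribute as the input.

  (c) For fixed $\Gamma$, $A$, and $p$, the test $B \leq \Cl_j(x)$ takes time
  polynomial in the binary length of $x$ and $B$. One evaluates the terms with
  all intermediate values truncated above the greatest multiplicity in $B$. So
  every fixed finite theory has a polynomial-time algorithm that accepts when
  $\Gamma \vdash A\,p^x \I B$ and rejects when
  $\Gamma \nvdash A\,p^{Cx} \I B$. Unlike the algorithm of~\cite{Vy}, it is
  approximate, but the theory need not be non-contracting.
\end{remark}

\begin{example}\label{ex:curve}
  Use Theorem~\ref{th:real} to realize the terms
  \begin{align*}
    s(x,y) = \min\bigl(\beta(x,x\cdot x),\,\beta(y,y)\bigr), \qquad
    t(x,y) = \beta(x,y).
  \end{align*}
  Consider a curve $(x,y) = (n^a,n^b)$ with positive integers $a,b$. If
  $b \leq a$, then $s \leq \beta(y,y) \leq t$. If $b > a$ and $n \geq 2$, then
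  $t \geq n^x$ and $s \leq n^{6ax}$, so $s(x,y) \leq t(6ax,6ay)$. Thus
  containment up to a constant factor holds along every such curve. It
  nevertheless fails. For $y = x\lceil\log x\rceil$ we have $s(x,y) \geq x^x$,
  whereas $t(Cx,Cy) \leq (1+\lceil\log x\rceil)^{3Cx}$.
\end{example}

\section{Related Work}\label{sec:related}
The logic of MFDs and its description by rewriting are due to
Vychodil~\cite{Vy}. He notes that additivity survives only in a weak form,
which infers $AA \I BC$ from $A \I B$ and $A \I C$. This suggests looking for
closures up to a constant factor, and Lemma~\ref{le:supply} is the
corresponding statement for paths.

Weak computation of polynomials goes back to Rabin and Hack~\cite{Hack}, and
that of the functions $F_k$ to Mayr and Meyer~\cite{MM}. Weakly computable
functions were known to be monotone and primitive recursive. Leroux and
Schnoebelen~\cite{LS} proved that an unbounded one of a single variable grows
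at least linearly, and~\cite{LPSS} extends this to nets with a stack.
Theorem~\ref{th:weak} replaces these necessary conditions, for ordinary Petri
nets, by a characterization up to rescaling.

The closest earlier results concern the asymptotic analysis of vector addition
systems with states, which are our graphs with counters. Following Br\'azdil et
al.~\cite{BCKNVZ}, Leroux~\cite{Le} proved that their growth is polynomial or
at least exponential. Zuleger~\cite{Zu} showed that in the strongly connected
polynomial case it is $\Theta(n^k)$ for a computable integer $k$. Ajdar\'ow and
Ku\v{c}era~\cite{AK} treated general graphs and initial values
$(n^{a_1},\ldots,n^{a_d})$. Ku\v{c}era, Leroux, and Velan~\cite{KLV} determined
the level of the growth in the Grzegorczyk hierarchy. These works use one size
parameter, and they come with complexity bounds that we do not have.
Theorem~\ref{th:scc} treats independent initial values and is exact up to
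rescaling at all levels.

Several of our tools come from this literature. The alternative between linear
bounds and circulations appears in~\cite{BCKNVZ,Le,Zu}, and the doubling in
Case~1 of Theorem~\ref{th:est} is related to the iteration schemes
of~\cite{Le}. The active tests adapt Zuleger's idea of constraining a counter
separately in suitable subgraphs. Ignoring counters that are large enough is
an idea of Rackoff~\cite{Ra}. The walk in Lemma~\ref{le:order} is a rotor walk,
whose low discrepancy was studied by Holroyd and Propp~\cite{HP}.

Relaxing an undecidable containment problem by a constant factor has been
studied for weighted automata as the big-O problem~\cite{CKMP}, which is
decidable for max-plus automata~\cite{DP}. There the factor multiplies the
value, whereas here it multiplies the arguments. The treatment of logarithms in
Lemma~\ref{le:atoms} was suggested by Kuhlmann's contraction groups~\cite{Ku},
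although we use no result about them.

\section{Conclusion and Open Problems}\label{sec:concl}
Up to a constant factor in the varying multiplicities, every finite theory of
MFDs has finitely many computable closures. Sums, products, minima, binomial
coefficients, and the iterates $T_k$ suffice to express them, and all terms in
these operations occur. With the same tolerance, containment of views is
decidable. The following questions remain open:
\begin{itemize}
\item
  What is the complexity of containment up to a constant factor, and how large
  must the closures be?
\item
  Can a suitable constant $C$ be computed in Theorems~\ref{th:closure}
  and~\ref{th:decide}? Our proofs compute the terms but obtain $C$ by
  overspill.
\item
  Is there a similar description of exact reachability in Petri nets?
\item
  Is there one for entailment of MFDs over linearly ordered monoids, which is
  strictly stronger than the entailment studied here~\cite{Vy}?
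\end{itemize}

\end{document}
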